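# A Note on Convex Penalties for Gaussian Graphical Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ℓ₁-penalised Gaussian likelihood is inconsistent for some graphs (Meinshausen, 2008). We show that, with three or more variables, no non-random convex function of the off-diagonal entries of the concentration matrix repairs this, however it depends on the sample size. If such a penalty is consistent for the identity covariance, then its largest error probability over twelve fixed models with two edges tends to one. We also treat finite, even, convex penalties that may involve the diagonal, multiplied by a vanishing and possibly data-dependent penalty parameter. For each of these and each ε > 0, there is a model on five nodes with unit variances whose asymptotic error probability is at least 1 − ε.

## 1 Introduction

Consider independent observations $X_1,\dots,X_n$ from $\mathcal N(0,\Sigma)$ in fixed dimension $p\le n$. The edge set $E$ of the distribution consists of the pairs $a\ne b$ at which $K=\Sigma^{-1}$ does not vanish. With $S=n^{-1}\sum_iX_iX_i^T$, the penalised likelihood estimator for a penalty $J$ is

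$$\hat K^J=\arg\min_{M\succ0}\ \{\operatorname{tr}(SM)-\log|M|+J(M)\}.\tag{1.1}$$

Its edge set is written $\hat E^J$. The choice $J(M)=\lambda\sum_{a\ne b}|M_{ab}|$ gives the graphical Lasso (Yuan and Lin, 2007).

Meinshausen (2008) found a distribution with unit variances for which the graphical Lasso has asymptotic error probability at least $1/2$, for every non-random sequence $\lambda=o(1)$. Its graph is the diamond, the complete graph on four nodes less one edge.

Later work explains this through irrepresentability conditions, which relate a given penalty to a given distribution. Such conditions are sufficient for recovery by the graphical Lasso (Ravikumar et al., 2011) and by polyhedral norms of the off-diagonal entries (Graczyk et al., 2025). For broad classes of convex penalties they are also almost necessary (Lee et al., 2015; Vaiter et al., 2018). Heinävaara et al. (2016) give further examples in which ℓ₁ methods fail. Bogdan et al. (2025) obtain a condition for the Lasso on partial correlations, again with error probability at least $1/2$ when it is violated.

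These results leave room for a better designed convex penalty, perhaps non-separable and changing shape with $n$, that works for all distributions. We exclude this for two classes.

* Theorem 1 covers all non-random convex penalties that leave the diagonal unpenalised. It needs no separability, symmetry, homogeneity or bound on the size of the penalty. On a fixed finite set of distributions, the largest error probability is at least $1-\varepsilon$ for all large $n$, uniformly over the class.
* Theorem 2 covers penalties $\lambda J$ with $J$ finite, even and convex, and $\lambda\to0$. The diagonal may be penalised, the data may be standardised, and $\lambda$ may depend on the data. On the diamond with unit variances, Meinshausen's bound $1/2$ extends to every such $J$, for a suitable covariance matrix. It improves to $1-\varepsilon$ if $J$ is a seminorm and $\lambda$ is non-random. On five or more nodes the bound $1-\varepsilon$ needs neither of these two restrictions.

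The impossibility results for convex methods that we know concern other problems: estimation error in high-dimensional regression (Celentano and Montanari, 2022), and model classes such as Bayesian networks that have no common convex parametrisation (Evans, 2020). Here every model is convex in $K$. The problem is also statistically easy, since thresholding $S^{-1}$ at $n^{-1/4}$ is consistent for every $\Sigma$.

## 2 Convex Graph Estimators

A *penalty* is a non-random, lower semicontinuous convex function $J$ from the symmetric $p\times p$ matrices to $(-\infty,\infty]$. It is *off-diagonal* if $J(M)$ does not depend on the diagonal of $M$, and *even* if $J(-M)=J(M)$. Weighted, group and fused Lasso penalties, the elastic net, SLOPE and sign constraints are all off-diagonal when applied to the entries $M_{ab}$, $a\neq b$.

By strict convexity, (1.1) has at most one solution with finite objective. If there is none, we count the graph as wrongly estimated. We write $\langle G,M\rangle=\operatorname{tr}(GM)$, and $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix.

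**Solution characteristics.**

The standard optimality condition takes the following form.

**Proposition 1** *Let $S\succ0$. A matrix $M\succ0$ with $J(M)<\infty$ solves (1.1) if and only if $G=M^{-1}-S$ belongs to the subdifferential $\partial J(M)$. In that case*

$$S^{-1}-M=S^{-1}GM,\tag{2.2}$$

*and $G$ has zero diagonal if $J$ is off-diagonal.*

*Proof.* The smooth part of the objective has gradient $-G$ at $M$. If $M$ is a solution, compare it with $M+t(M'-M)$ and let $t\downarrow0$. Convexity of $J$ gives $J(M')\ge J(M)+\langle G,M'-M\rangle$ for every $M'$. The converse follows from convexity of the smooth part. Expanding the product gives (2.2). For the last claim, let $M'-M$ range over the diagonal matrices. □

## 3 Consistency

A penalty can be tailored to any single graph, so a counterexample for all penalties must contain several distributions.

**Example 1** Put $L=2^{16}$ and $A=2^{22}$. Choose a centre $c\in\{1,2,3\}$, call the other two of these nodes $a,b$, and choose signs $s_a,s_b\in\{-1,1\}$. Let

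$$\Sigma_{cc}=1/L,\quad \Sigma_{aa}=\Sigma_{bb}=AL,\quad \Sigma_{ac}=s_a,\quad\Sigma_{bc}=s_b,\quad\Sigma_{ab}=Ls_as_b.$$

Any further variables are independent standard normal. For $k\in\{a,b\}$, the variable $X^{(k)}$ equals $Ls_kX^{(c)}$ plus independent noise of variance $(A-1)L$. The edges are therefore $ac$ and $bc$, and we call $ab$ the *missing pair*. Let $\mathcal S$ be the set of these twelve covariance matrices.

The *sign* of a pair in a model is the sign of its covariance. The three signs have product one. Hence the missing pair and the signs of any two pairs can be prescribed freely, and they determine the model. The constants have not been optimised.

**The population case.**

Stars with large regression coefficients are known to be difficult for the Lasso (Ravikumar et al., 2011; Bogdan et al., 2025). To see informally why the difficulty reaches other penalties, take $S=\Sigma$ and $s_a=s_b=1$. An estimate with the correct graph and an unpenalised diagonal has an inverse $W$ with $W_{ab}=LW_{ac}W_{bc}$. Shrinking both edge covariances by a small amount $t$ then moves the covariance of the missing pair by about $2Lt$.

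By Proposition 1, these displacements form a subgradient. The penalty must thus be much steeper across the missing pair than along the edges. But each pair is missing in some models and is an edge in others. Lemma 1 below turns this conflict into a proof. Its case $h=0$ shows that a penalty which is correct for $I$ and all of $\mathcal S$ in the population has no kink at zero in these three coordinates.

**Finite samples.**

With sampling error, a kink of order $n^{-1/2}$ remains possible. This is too small to remove false edges reliably.

**Theorem 1** *Let $p\ge3$.*

*(a) For every $\varepsilon\in(0,1)$ there are $T>0$ and $n_0$ such that, for all $n\ge n_0$ and all off-diagonal penalties $J$,*

$$\max_{\Sigma\in\mathcal S\cup\{I,\,TI\}}P_\Sigma(\hat E^J\ne E)\ \ge\ 1-\varepsilon .$$

*(b) If $J_n$ is any sequence of off-diagonal penalties with $P_I(\hat E^{J_n}=\emptyset)\to1$, then*

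$$\max_{\Sigma\in\mathcal S}P_\Sigma(\hat E^{J_n}\ne E)\to1 .$$

As $\mathcal S$ is finite, every sequence of off-diagonal penalties is inconsistent for at least one of the thirteen fixed matrices in $\mathcal S\cup\{I\}$. The condition $p\ge3$ is sharp. For $p=2$ the Lasso selects the edge exactly when $|S_{12}|>\lambda$, and $\lambda=n^{-1/4}$ is consistent.

*Proof.* For a symmetric $3\times3$ matrix $B$, let $\operatorname{off}(B)=(B_{12},B_{13},B_{23})$. Given a convex function $F:\mathbb R^3\to(-\infty,\infty]$, call two symmetric $3\times3$ matrices $(S,M)$ a *solution pair for $F$* if $M\succ0$, the matrix $W=M^{-1}$ has the same diagonal as $S$, and

$$g\in\partial F(y),\qquad\text{where } g=\operatorname{off}(S-W),\quad y=-A\operatorname{off}(M).\tag{3.3}$$

Take $F(y)=(A/2)J(M_y)$, where the upper left $3\times3$ block of $M_y$ has off-diagonal part $-y/A$ and all other entries of $M_y$ vanish. If all edges of $\hat K^J$ lie within $\{1,2,3\}$, then $\hat K^J$ is block diagonal. By Proposition 1, the upper left blocks of $S$ and $\hat K^J$ then form a solution pair for $F$. We work with these blocks from now on. In particular,

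$$\hat E^J=\emptyset\quad\Longrightarrow\quad\operatorname{off}(S)\in\partial F(0).\tag{3.4}$$

By Chebyshev's inequality, there is $t=t(\varepsilon)$ with $P_\Sigma(|S-\Sigma|_\infty>t/\sqrt n)\le\varepsilon$ for all $n$ and all $\Sigma\in\mathcal S\cup\{I\}$. Let $n$ be so large that $h=2t/\sqrt n\le2^{-40}$. Suppose that

$$P_\Sigma(\hat E^J=E)>\varepsilon\qquad\text{for all }\Sigma\in\mathcal S\cup\{I\}.\tag{3.5}$$

For each of these thirteen matrices there is then a sample with $|S-\Sigma|_\infty\le t/\sqrt n$ on which the estimated graph is correct.

The sample for $I$ gives a vector $g^0\in\partial F(0)$ with $|g^0|_\infty\le t/\sqrt n$. The function $\tilde F(y)=F(y)-F(0)-g^0\cdot y$ is non-negative and vanishes at zero. Subtract $g^0$ from the off-diagonal part of each of the other twelve sample matrices. This gives solution pairs for $\tilde F$ with the correct graphs and with $|S-\Sigma|_\infty\le h$.

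By Lemma 1 below, every element of $\partial F(0)=g^0+\partial\tilde F(0)$ has entries bounded by $c_\varepsilon/\sqrt n$, where $c_\varepsilon=(60L+1)t$. So (3.4) and (3.5) imply, for every $T>0$,

$$P_{TI}(\hat E^J=\emptyset)\le P_{TI}(\sqrt n\,|S_{12}|\le c_\varepsilon).\tag{3.6}$$

The right side does not involve $J$. It converges to $P(|N|\le c_\varepsilon/T)$, where $N$ is standard normal.

For (a), take $T=c_\varepsilon/\varepsilon$, which makes the limit smaller than $\varepsilon$. For large $n$, either (3.5) fails or the recovery probability at $TI$ is at most $\varepsilon$.

If (b) were false, (3.5) would hold for some $\varepsilon$ along a subsequence. Then (3.6) with $T=1$ would keep $P_I(\hat E^{J_n}=\emptyset)$ away from one along that subsequence, contrary to the assumption. □

**Lemma 1** *Let $F:\mathbb R^3\to[0,\infty]$ be convex with $F(0)=0$, and let $0\le h\le2^{-40}$. Suppose that for each of the twelve $3\times3$ matrices $\Sigma$ of Example 1 there is a solution pair $(S,M)$ for $F$ such that $|S-\Sigma|_\infty\le h$ and $M$ has the graph of $\Sigma^{-1}$. Then $|q|_\infty\le30Lh$ for every $q\in\partial F(0)$.*

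*Proof.* Index the models by $i$. Let $g^i,y^i$ be the vectors in (3.3), and put $m_i=g^i\cdot y^i$. The subgradient inequality at $y^i$, evaluated at $0$ and at $y^j$, gives

$$0\le F(y^i)\le m_i,\qquad g^i\cdot y^j\le m_i+F(y^j)-F(y^i)\le m_i+m_j.\tag{3.7}$$

*Step 1: bounds within one model.* We drop the index $i$. For $k\in\{a,b\}$ put

$$\sigma_k=s_kS_{kc},\qquad w_k=s_kW_{kc},\qquad\kappa_k=\frac{A}{S_{kk}S_{cc}-w_k^2}>0.$$

Since $M_{ab}=0$, we have $W_{ab}=W_{ac}W_{bc}/W_{cc}$ and $M_{kc}=-W_{kc}/(W_{kk}W_{cc}-W_{kc}^2)$. Hence $y_{ab}=0$ and

$$y_{kc}=s_k\kappa_kw_k,\qquad g_{kc}=s_k(\sigma_k-w_k),\qquad m=\sum_{k\in\{a,b\}}\kappa_kw_k(\sigma_k-w_k),$$

$$s_as_b\,g_{ab}=s_as_bS_{ab}-w_aw_b/S_{cc}.\tag{3.8}$$

The assumption on $S$ yields

$$|\sigma_k-1|\le h,\qquad|S_{kk}S_{cc}/A-1|\le2^{-23},\qquad|1/S_{cc}-L|\le2L^2h .$$

If $|w_k|\le2$, then $|\kappa_k-1|\le2^{-18}$, and the $k$th term of $m$ is at most $\kappa_k\sigma_k^2/4\le1/2$. If $|w_k|>2$, then $\kappa_k\ge1/2$, and that term is below $-1/2$. As $m\ge0$, the second case cannot occur. Therefore

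$$|w_k|\le2,\quad|\kappa_k-1|\le2^{-18},\quad|y_{kc}|\le3,\quad|g_{kc}|\le4,\quad m\le1.\tag{3.9}$$

Call the model *shrunk* if $\max_k|1-w_k|>1/32$. In a model that is not shrunk,

$$s_ky_{kc}\ge1/2\qquad\text{for } k\in\{a,b\}.\tag{3.10}$$

In a shrunk model, we claim that

$$s_as_b\,g_{ab}\ge32.\tag{3.11}$$

To see this, put $x_k=1-w_k$ and write

$$1-w_aw_b=\sum_kw_k(1-w_k)+(x_a^2-x_ax_b+x_b^2).$$

By (3.9), the sum differs from $m\ge0$ by at most $16\cdot2^{-18}+4h\le2^{-13}$. The last bracket is at least $\tfrac34\max_kx_k^2\ge6\cdot2^{-13}$. Thus $L(1-w_aw_b)\ge40$, and (3.8) gives $s_as_bg_{ab}\ge40-h-8L^2h\ge32$.

*Step 2: if one model is shrunk, all are.* Let model $i$ be shrunk, with missing pair $f$ of sign $s$. Let $j$ be a model in which $f$ is an edge of sign $s$. The other edge of $j$ is also an edge of $i$. If $j$ were not shrunk, (3.9)–(3.11) would give

$$g^i\cdot y^j\ge32\cdot\tfrac12-4\cdot3=4>m_i+m_j,$$

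contradicting (3.7). So all four such models $j$ are shrunk.

Their missing pairs run through both pairs other than $f$, each with both signs. Every model has an edge other than $f$. A second application of the argument therefore shows that every model is shrunk.

*Step 3: no model is shrunk.* From now on let $i$ maximise $m_i$, and write $m=m_i$. Put $r=|y^i|_\infty$, which is positive because the graph of model $i$ is recovered. Let the maximum $r$ be attained at the edge $e$. By (3.9), $m\le8r$.

Choose a model $j$ whose missing pair is $e$, with the sign of $y^i_e$. If $j$ were shrunk, (3.9) and (3.11) would give

$$g^j\cdot y^i\ge32r-4r>16r\ge2m,$$

again contradicting (3.7). So $j$ is not shrunk, and by Step 2 no model is.

*Step 4: $m$ controls the subgradients.* Given $q\in\mathbb R^3$, choose a model $j$ that has a largest coordinate of $q$, in absolute value, as an edge. Choose its two edge signs to agree with the signs of $q$, arbitrarily where $q$ vanishes. By (3.10), $q\cdot y^j\ge|q|_\infty/2$.

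For $q=g^i$ we have $q\cdot y^j\le2m$ by (3.7). For $q\in\partial F(0)$ we have $q\cdot y^j\le F(y^j)\le m$. Hence

$$|g^i|_\infty\le4m,\qquad|q|_\infty\le2m\quad\text{for all }q\in\partial F(0).\tag{3.12}$$

*Step 5: $m$ is of order $h$.* In model $i$ put $d_k=\sigma_k-w_k$, so that $|d_k|\le4m$ by (3.12). Compare

$$u:=\sigma_a\sigma_b-w_aw_b=\sigma_bd_a+w_ad_b\qquad\text{with}\qquad m=\kappa_aw_ad_a+\kappa_bw_bd_b.$$

The model is not shrunk, so $|\sigma_b-\kappa_aw_a|+|w_a-\kappa_bw_b|\le1/8$. Thus $|u-m|\le m/2$, and $u\ge m/2$.

The bounds on $S$ in Step 1 give $|s_as_bS_{ab}-\sigma_a\sigma_b/S_{cc}|\le3L^2h$ and $1/S_{cc}\ge L/2$. By (3.8) and (3.12),

$$4m\ \ge\ s_as_b\,g^i_{ab}\ \ge\ u/S_{cc}-3L^2h\ \ge\ Lm/4-3L^2h .$$

Since $L/4-4\ge L/5$, we get $m\le15Lh$. The lemma now follows from (3.12). □

**The role of the diagonal.**

The restriction to off-diagonal penalties cannot simply be removed from Theorem 1. Loh and Wainwright (2017) observed that, under a spectral bound, the curvature of $-\log|M|$ can absorb the concavity of a penalty such as that of Zhang (2010). Moving a little of this curvature into the penalty gives the following consequence of their idea.

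**Proposition 2** *There is a sequence of penalties $J_n$, depending on the diagonal, such that $P_\Sigma(\hat E^{J_n}=E)\to1$ for every $\Sigma\succ0$.*

*Proof.* Let $k=\log n$ and $\varphi_n(t)=\int_0^{|t|}(n^{-1/4}-x/k^3)_+\,dx$. Define

$$J_n(M)=\sum_{a\ne b}\varphi_n(M_{ab})-k^{-1}\log|M|\qquad\text{for }0\prec M\preceq kI,$$

and $J_n=\infty$ elsewhere. On this domain, the last term has second derivative at least $k^{-3}\langle B,B\rangle$ in any direction $B$. As $\varphi_n(t)+t^2/(2k^3)$ is convex, so is $J_n$.

Let $\tilde K$ be the maximum likelihood estimator under the true graph. Then $\tilde K-K=O_P(n^{-1/2})$, and $\tilde K^{-1}-S$ vanishes on the diagonal and on $E$ (Lauritzen, 1996). Put $M=(1+1/k)\tilde K$. With probability tending to one, $M\prec kI$, the function $\varphi_n$ is constant near $M_{ab}$ for every edge, and $|S-\tilde K^{-1}|_\infty\le n^{-1/4}$.

The gradient of $\operatorname{tr}(SM)-(1+1/k)\log|M|$ at this point is $S-\tilde K^{-1}$. On the event just described, all directional derivatives of the objective at $M$ are therefore non-negative. By convexity, $M$ is the solution. □

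## 4 Consistency with Unit Variances

The variances in Example 1 are very unequal, and Theorem 1 does not cover data-dependent tuning. The next example has unit variances and also allows such tuning. It uses nearly collinear variables, whose harmful effect on ℓ₁ methods was studied by Heinävaara et al. (2016).

**Example 2** Let $p\ge4$ and $0<\tau\le1/2$. Write $e_1,\dots,e_p$ for the standard basis and put $\mathcal V=\{e_a\pm e_b:a<b\}$. For $v=e_a+se_b\in\mathcal V$, let $\Sigma_v$ be the covariance matrix of

$$X^{(a)}=\tau Z+\sqrt{1-\tau^2}\,Z',\qquad X^{(b)}=s\big(\tau Z-\sqrt{1-\tau^2}\,Z'\big),\qquad X^{(k)}=\frac{Z+\xi_k}{\sqrt2}\quad(k\ne a,b),$$

where $Z$, $Z'$ and the $\xi_k$ are independent standard normal. All variances are one. With $\bar v=e_a-se_b$, the concentration matrix is

$$K=\frac{\bar v\bar v^T}{4(1-\tau^2)}+\frac{vv^T}{4\tau^2}+\sum_{k\ne a,b}\Big(\sqrt2e_k-\frac v{2\tau}\Big)\Big(\sqrt2e_k-\frac v{2\tau}\Big)^T.$$

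The nodes $a$ and $b$ are each joined to all other nodes, and there are no further edges. For $p=4$ this is the diamond, with a different covariance matrix from Meinshausen's. With $R=(p-1)/(8\tau^2)$,

$$K/R=2vv^T+O(\tau),\qquad Ke_k=2e_k-\frac{v}{\sqrt2\,\tau}\quad(k\ne a,b).\tag{4.13}$$

In this section, the constants in $O(\cdot)$ depend only on $p$.

**Theorem 2** *Let $p\ge4$ and $\varepsilon>0$. There is $\tau=\tau(p,\varepsilon)$ such that, for every finite even penalty $J$, the following hold under some $\Sigma_v$, $v\in\mathcal V$.*

*(a) For every sequence $\lambda=\lambda_n\ge0$ that tends to zero in probability, and which may depend on the data,*

$$\liminf_{n\to\infty}P(\hat E^{\lambda J}\ne E)\ \ge\ \begin{cases}1/2,&p=4,\\ 1-\varepsilon,&p\ge5.\end{cases}$$

*(b) If $J$ is a seminorm and $\lambda_n=o(1)$ is non-random, the bound $1-\varepsilon$ also holds for $p=4$.*

*Both statements remain true if $S$ is replaced in (1.1) by the sample correlation matrix.*

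*Proof.* Choose $v\in\mathcal V$ to maximise $J(Rvv^T)$. An even convex function is smallest at zero, so the solution $\hat K=\hat K^{\lambda J}$ exists. Comparing it with $S^{-1}$ gives

$$\operatorname{tr}(S\hat K)-\log|S\hat K|-p\ \le\ \lambda\{J(S^{-1})-J(0)\}\ \to_p\ 0.$$

The left side is the sum of $x-\log x-1$ over the eigenvalues $x$ of $S^{1/2}\hat KS^{1/2}$. Hence $\hat K\to_pK$.

Lemma 2 below now applies. Outside an event of vanishing probability, $\hat E^{\lambda J}=E$ implies that some $\mu\ge0$ satisfies

$$|(S^{-1})_{kl}-\mu|\le C\tau\mu\qquad\text{for all distinct }k,l\notin\{a,b\}.\tag{4.14}$$

We take $\tau$ so small that $\tau\le\tau_0$ and $C\tau\le1/2$.

The matrix $\sqrt n(S^{-1}-K)$ is asymptotically centred normal, with covariance $K_{kk'}K_{ll'}+K_{kl'}K_{lk'}$ between the entries $kl$ and $k'l'$. On the nodes other than $a,b$, the block of $K$ is $2I$. The variables $\sqrt n(S^{-1})_{kl}/2$, for $k<l$ outside $\{a,b\}$, are thus asymptotically independent standard normal.

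For $p=4$, (4.14) requires one of these variables to be non-negative. This has limiting probability $1/2$.

For $p\ge5$, it requires two of them to lie in the closed cone

$$\{x\in\mathbb R^2:\ |x_1-\mu|\le C\tau\mu\text{ and }|x_2-\mu|\le C\tau\mu\text{ for some }\mu\ge0\}.$$

The cone has angle $O(\tau)$, so its standard normal measure is $O(\tau)$. The portmanteau theorem gives (a) for small $\tau$.

In (b), Lemma 2 allows a non-random $\mu$. Distribution functions converge uniformly to a continuous limit. The upper limit of the probability of (4.14) is therefore at most $\sup_{x\ge0}P(|N-x|\le C\tau x)=O(\tau)$, which proves (b).

Finally, the sample correlation matrix also converges to $\Sigma_v$. Its inverse has entries $(S_{kk}S_{ll})^{1/2}(S^{-1})_{kl}$, which have the same joint limit law as above on the non-edges. The argument therefore applies to it unchanged. □

**Lemma 2** *There are $C$ and $\tau_0>0$, depending only on $p$, with the following property. Let $\tau\le\tau_0$, let $J$ be a finite even penalty, let $v$ maximise $J(Rvv^T)$ over $\mathcal V$, and put $K=\Sigma_v^{-1}$. Let $S\succ0$ and $\lambda\ge0$. Suppose that $M=\hat K^{\lambda J}$ has the graph of $K$ and that*

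$$|S^{-1}-K|_\infty\le1,\qquad|M-K|_\infty\le1.$$

*Then (4.14) holds for some $\mu\ge0$. If $J$ is a seminorm, it holds with $\mu=\lambda J(vv^T)/(2\tau^2)$.*

*Proof.* Replacing $J$ by $\lambda J$, we may take $\lambda=1$. Let $G=M^{-1}-S\in\partial J(M)$.

The matrices $uu^T$, $u\in\mathcal V$, span the symmetric matrices. Indeed, their differences and sums give all $e_ke_l^T+e_le_k^T$ and $e_ke_k^T+e_le_l^T$ with $k\ne l$, and $p\ge3$. So the convex hull $\mathcal B$ of the matrices $\pm uu^T$ is a neighbourhood of zero, and $\|G\|=\max_{B\in\mathcal B}\langle G,B\rangle$ is a norm. By evenness, convexity and the choice of $v$,

$$J(RB)\le J(Rvv^T)\qquad\text{for all }B\in\mathcal B.\tag{4.15}$$

By (4.13), $M/R=2vv^T+Y$ with $Y\in\delta\mathcal B$ and $\delta=O(\tau)$. Choose $\tau_0$ so that $\delta\le1/3$.

The matrix $Rvv^T$ is the midpoint of $M$ and $-RY$. Convexity and (4.15) therefore give $J(M)\ge J(Rvv^T)$. For every $B\in\mathcal B$, the subgradient inequality now yields $\langle G,RB-M\rangle\le J(RB)-J(M)\le0$. Hence

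$$\|G\|\le\langle G,M\rangle/R\le2v^TGv+\|G\|/3,$$

that is, $v^TGv\ge\|G\|/3$.

Let $k,l\notin\{a,b\}$ be distinct. By (4.13), both $S^{-1}e_k$ and $Me_l$ are of the form $-(v+O(\tau))/(\sqrt2\tau)$. Since $M_{kl}=0$, identity (2.2) gives

$$(S^{-1})_{kl}=(S^{-1}e_k)^TG\,(Me_l)=\frac{v^TGv+O(\tau)\|G\|}{2\tau^2}=\frac{v^TGv}{2\tau^2}\,\{1+O(\tau)\}.$$

This is (4.14) with $\mu=v^TGv/(2\tau^2)$.

If $J$ is a seminorm, then $\langle G,B\rangle\le J(B)$ for all $B$, with equality at $B=M$. Put $\beta=J(vv^T)$. By (4.15), $\|G\|\le\beta$ and $J(Y)\le\delta\beta$. The equality

$$2v^TGv+\langle G,Y\rangle=J(2vv^T+Y)$$

then shows that $|v^TGv-\beta|\le\delta\beta$. After enlarging $C$, we may take $\mu=\beta/(2\tau^2)$. □
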